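\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1.2in,right=1in,top=1.3in,bottom=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hh}{\mathfrak h}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Boundary Feedback Stabilization of the BBM-Burgers' Equation: Sharp Decay Rate and Finite Element Error Analysis Uniform in the Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semidiscrete $C^0$ finite element approximation of the Benjamin-Bona-Mahony-Burgers' equation with dispersion coefficient $\mu\ge0$, under a cubic Neumann feedback law. For linear elements, Kundu and Pani bounded the error in the controllers by $O(\mu^{-1/2}h^2e^{-\alpha t})$, with $\alpha\le1/2$. For elements of any degree $r$ on any sufficiently fine mesh, and for arbitrary initial data in $H^{r+1}$, we prove the bound $O(\hh^{2r}e^{-\alpha t})$, where $\hh$ is an explicit weighted mesh size. On a graded mesh with $N$ elements this is $O(N^{-2r}e^{-\alpha t})$, uniformly as $\mu\to0$. Here $\alpha$ is any number below the decay rate of the linearized closed loop, and no larger rate is possible for the state or its error. For small $\mu$, the factor $\hh^{2r}$ is attained on uniform meshes and on graded meshes with exponent at most $2r$. For linear elements on any sufficiently fine mesh, $\mu^{-1/2}$ can be replaced by $1+(t+\mu)^{-1/2}$. If the $H^2$ data are compatible with the feedback, this factor disappears from the $L^2$ error.
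\end{abstract}

\section{Introduction}
This article is concerned with the Benjamin-Bona-Mahony-Burgers' (BBM-B) equation driven by two Neumann inputs $v_0$ and $v_1$:
\begin{align}
&u_t-\mu u_{xxt}-\nu u_{xx}+u_x+uu_x=0,\qquad 0<x<1,\ t>0,\label{bbm}\\
&u_x(0,t)=v_0(t),\quad u_x(1,t)=v_1(t),\qquad t>0,\\
&u(x,0)=u_0(x),\qquad 0<x<1.
\end{align}
The coefficients $\nu>0$ and $\mu\ge0$ measure dissipation and dispersion. For $\mu>0$, \eqref{bbm} is a damped version of the long wave model of \cite{BBM}, and for $\mu=0$ it is Burgers' equation. The inputs are to steer $u$ to a constant $w_d\ge0$, so the relevant unknown is $w=u-w_d$.

Cubic Neumann laws which stabilize Burgers' equation globally are due to Krstic \cite{K}; see Balogh and Krstic \cite{BK} for the $H^1$ theory. Their approximation by linear finite elements was analysed by Kundu and Pani \cite{KPB}, who then treated the BBM-B equation in \cite{KP}. For fixed $\mu>0$ and $H^2$ data, and assuming that a solution exists, \cite[Theorems 3.1 and 3.2]{KP} give
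\begin{equation}\label{old}
\norm{(w-w_h)(t)}_{L^2}+|v_i(t)-v_{ih}(t)|=O\big(\mu^{-1/2}h^2e^{-\alpha t}\big),\qquad i=0,1,
\end{equation}
and the same bound in $L^\infty$ when $w(t)\in W^{2,\infty}$. The rate $\alpha$ comes from an energy argument and is at most $1/2$. Singh and Kundu have since studied Burgers' equation with memory \cite{SKm} and fully discrete schemes for Burgers' equation \cite{SK}. The controller estimates in \cite{SK} concern linear elements and compatible data in $H^3$ or $H^5$, are of order at most two, and have $\alpha<\nu/2$.

Superconvergence of order $2r$ at the knots, for elements of degree $r$, is classical for smooth solutions. It was proved for two-point problems in \cite{DD}, for parabolic equations in \cite{DDW,T80}, and for Sobolev equations by Arnold, Douglas and Thom\'ee \cite{ADT}. These results do not cover the passage $\mu\to0$, in which a layer of width $\sqrt{t+\mu}$ appears at the points where the controllers are evaluated. Other remedies for such corner singularities in parabolic problems are discussed in \cite{CQT}. We know of no estimate for the BBM-B feedback problem which is of higher order, or of second order uniformly in $\mu$.

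For a partition of $[0,1]$ into intervals $I_j$ of length $h_j$, put $h=\max_jh_j$ and
\begin{equation}\label{hh}
\rho(x)=x(1-x)+\sqrt\mu,\qquad \rho_j=\max_{I_j}\rho,\qquad
\hh=\max_j\,h_j\,\rho_j^{-1+1/(2r)}.
\end{equation}
Let $\alpha_*(\mu)$ be the decay rate of the linearized closed loop, defined in \eqref{astar}. In the following results $\alpha<\alpha_*(\mu)$, $h$ is sufficiently small, and the constants are uniform as $\mu\to0$.
\begin{itemize}
\item For data in $H^{r+1}$ of any size, with no compatibility condition, the errors in $H^1$, in $L^2$ and in the controllers are bounded by $Ce^{-\alpha t}$ times $\hh^r$, $\hh^{r+1}$ and $\hh^{2r}$, respectively (Theorem \ref{main}). For $r=1$ we have $\hh^2\le h^2/\sqrt\mu$, which gives \eqref{old}. On one graded mesh with $N$ elements, $\hh\le C/N$ for all $\mu$.
\item For linear elements and $H^2$ data, the factor $\mu^{-1/2}$ in \eqref{old} can be replaced by $1+(t+\mu)^{-1/2}$ on every mesh. For compatible data the $L^2$ error is $O(h^2e^{-\alpha t})$ (Theorem \ref{layer}).
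\item For small $\mu$, constant initial data attain the factor $\hh^{2r}$ on uniform meshes and on graded meshes with exponent at most $2r$ (Theorem \ref{lower}). No rate above $\alpha_*(\mu)$ is possible for the state or its error (Theorem \ref{rate}).
\end{itemize}
We use the Lyapunov argument of \cite{K,KP}, the duality argument of \cite{DD}, the Laplace transform method as in \cite{L,T}, and power-graded meshes as in \cite{R}. The new ingredients are resolvent estimates with the weight $\rho$ which are uniform in $\mu$, and a weighted negative norm in which the nonlinear error equation closes at order $2r$.

The norm of $H^m=H^m(0,1)$ is written $\norm\cdot_m$, and those of $L^2$, $L^\infty$ and $W^{2,\infty}$ are written $\norm\cdot$, $\norm\cdot_\infty$ and $\norm\cdot_{2,\infty}$. We put $(u,\chi)=\int_0^1u\chi\,dx$, without conjugation, and use $\ip\cdot\cdot$ for the corresponding duality. Evaluation at $x=i$ is denoted by $\delta_i$, and sums over $i$ run over $i=0,1$. The space $V_h$ consists of the continuous functions which are polynomials of degree at most $r\ge1$ on each $I_j$. Spaces are complexified when necessary.

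Given gains $c_0,c_1>0$, set $a=1+w_d$, $k_i=c_i+a$, $b_i=2/(9c_i)$ and $\ep=\mu/\nu$. The feedback law of \cite{KP} is
\begin{equation}\label{law}
v_i(t)=K_i(w(i,t)),\qquad K_i(s)=(-1)^i\nu^{-1}(k_is+b_is^3).
\end{equation}
Define
\[
\ip{Au}\chi=\nu(u_x,\chi_x)+\sum_ik_iu(i)\chi(i),\qquad Lu=Au+au_x,\qquad B(u)=\sum_ib_iu(i)^3\delta_i .
\]
The weak formulation used in \cite{KP} then reads
\begin{equation}\label{weak}
\frac d{dt}\big(w+\ep Aw+\ep B(w)\big)+Lw+B(w)+ww_x=0\ \text{ in }(H^1)',\qquad w(0)=w_0,
\end{equation}
with $w\in L^\infty(H^1)$, $w_t\in L^2(L^2)$ and $\mu w_t\in L^2(H^1)$ on bounded time intervals. We call $w_0\in H^2$ \emph{compatible} if $w_0'(i)=K_i(w_0(i))$ for $i=0,1$. The formulation \eqref{weak} does not require this: for $\mu>0$, the defect $w_x(i,t)-v_i(t)$ equals its initial value times $e^{-t/\ep}$. Finally, we recall the inequalities of Poincar\'e and Agmon,
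\begin{equation}\label{agmon}
\norm u^2\le\norm{u_x}^2+\sum_i|u(i)|^2,\qquad \norm u_\infty^2\le\norm u^2+2\norm u\norm{u_x}.
\end{equation}

Section 2 contains the stabilization and regularity results, and Section 3 the error analysis. Section 4 gives examples which show sharpness, and Section 5 lists what remains open.

\section{Stabilization and regularity results}
Call $z\in\mathbb C$ an eigenvalue if $z(u+\ep Au)+Lu=0$ for some nonzero $u\in H^1$, and let
\begin{equation}\label{astar}
\alpha_*(\mu)=\inf\{-\re z:\ z\text{ is an eigenvalue}\}.
\end{equation}

\begin{lemma}\label{spec}
There holds
\begin{equation}\label{alow}
\alpha_*(\mu)\ge\min\Big\{\frac\nu{1+\mu},\ \frac{c_0+a/2}{1+\ep k_0},\ \frac{c_1+a/2}{1+\ep k_1}\Big\}.
\end{equation}
Moreover, $\alpha_*(\mu)\le1/\ep$ for $\mu>0$, and $a^2/(4\nu)<\alpha_*(0)<\infty$.
\end{lemma}
\begin{proof}
Testing the eigenvalue equation with $\bar u$ gives
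\[
-\re z\,\big(\norm u^2+\ep\ip{Au}{\bar u}\big)\ge\nu\norm{u_x}^2+\sum_i(c_i+a/2)|u(i)|^2,
\]
and \eqref{alow} follows from \eqref{agmon}. For $\mu>0$, $z=-1/\ep$ is an eigenvalue with $u=e^{x/(a\ep)}$. For $\mu=0$, the substitution $u=e^{ax/(2\nu)}\phi$ gives $-z\phi=-\nu\phi''+a^2\phi/(4\nu)$, with positive Robin coefficients $k_0-a/2$ and $k_1+a/2$.
\end{proof}

\begin{remark}
The rates allowed in \cite{KP} satisfy $2\alpha\le\nu/(1+\mu)$ and $2\alpha\le k_i/(1+\ep k_i)$, so they lie strictly below \eqref{alow}. The gap can be large. For $\nu=0.1$ and $w_d=5$, they are at most $0.05$, while $\alpha_*(0)>90$.
\end{remark}

From now on we fix a compact set $J\subset[0,\infty)$ and a number $\alpha$ with
\begin{equation}\label{alpha}
0<\alpha<\alpha_*(\mu)\qquad\text{for all }\mu\in J.
\end{equation}
Constants $C,c>0$ may depend on $\nu,w_d,c_0,c_1,r,J,\alpha$ and on an upper bound for the norm of $w_0$ which occurs in the estimate. They do not depend on $\mu$, $t$ or the mesh.

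\begin{lemma}\label{energy}
Let $w_0\in H^1$ and let $\mu\ge0$ lie in a bounded set. Then \eqref{weak} has a unique global solution. For some $\beta\in(0,\alpha]$ and all $t,s\ge0$,
\begin{equation}\label{en}
\norm{w(t)}_1\le C\norm{w_0}_1e^{-\beta t},\qquad
\norm{w(t)-w(s)}_\infty\le C\norm{w_0}_1|t-s|^{1/4}.
\end{equation}
As $\mu\to0$, the solution converges to the one for $\mu=0$, locally uniformly in $(x,t)$ and weakly in $H^1$ for each $t$.
\end{lemma}
\begin{proof}
Let $\mu>0$ and $Q_i=(\ep^{-1}+A)^{-1}\delta_i\in C^\infty[0,1]$. The matrix $(Q_j(i))$ is a Gram matrix. Hence, for $\Gamma_0,\Gamma_1\ge0$, the matrix $I+(Q_j(i)\Gamma_j)$ has determinant at least one. The following equation therefore has a unique solution $v$, and
\begin{equation}\label{mono}
v+\sum_i\Gamma_iv(i)Q_i=y\quad\Longrightarrow\quad\sum_i|v(i)|\le C\sum_i|y(i)|,
\end{equation}
where $C$ depends only on bounds for $\Gamma_i$ and $Q_j(i)$. Applying $(I+\ep A)^{-1}$ to \eqref{weak}, we get
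\[
w_t+3\sum_ib_iw(i)^2w_t(i)Q_i=-\ep^{-1}w+(I+\ep A)^{-1}\big(\ep^{-1}w-(a+w)w_x-B(w)\big).
\]
By \eqref{mono}, this is an ordinary differential equation in each $H^{m+1}$, $m\ge0$, whose vector field is Lipschitz on bounded sets. Put
\[
\cE=\tfrac12\ip{Aw}w+\tfrac14\ip{B(w)}w,\qquad
\cE_0=\tfrac12\norm w^2+\tfrac\ep2\ip{Aw}w+\tfrac{3\ep}4\ip{B(w)}w\le C\cE .
\]
Test \eqref{weak} with $w$ and use $\frac13|s|^3\le\frac14c_is^2+\frac12b_is^4$. This gives $\cE_0'+\cE\le0$, so $\int_0^\infty e^{2\beta t}\cE\,dt\le2\cE_0(0)$ for small $\beta$. Now test with $w_t$. The terms containing $\ep$ are nonnegative, and hence
\[
\tfrac12\norm{w_t}^2+\cE'\le C(1+\cE)\cE .
\]
Gronwall's inequality gives the first bound in \eqref{en}, global existence, and $\int_0^\infty\norm{w_t}^2dt\le C\norm{w_0}_1^2$. The second bound follows from \eqref{agmon}.

By these bounds and the Arzel\`a--Ascoli theorem, every sequence $\mu\to0$ has a subsequence which converges in the stated sense, and the limit solves \eqref{weak} with $\mu=0$. Since $B$ is monotone, the difference $y$ of two such solutions satisfies $\frac12\frac d{dt}\norm y^2+\ip{Ay}y\le C\norm y_1\norm y$. Thus $y=0$.
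\end{proof}

The upper bounds below are proved for $\mu>0$ in a neighbourhood of $J$. Those stated for $\mu\in J$ extend to $\mu=0$ by Lemma \ref{energy} and its discrete counterpart. We therefore assume $\mu>0$ in the proofs.

\subsection{Resolvent estimates}
For $z\in\mathbb C$, write
\[
p=(1+\ep z)^{-1},\quad\zeta=zp,\quad\lambda=(1+|\zeta|)^{1/2},\quad\tn u=\lambda\norm u+\norm{u_x},
\]
\[
\cA_z(u,\chi)=\zeta(u,\chi)+\ip{Au}\chi+ap(u_x,\chi).
\]
By \eqref{agmon}, $\norm u_\infty\le\lambda^{-1/2}\tn u$. The next lemma uses a compactness argument in the manner of Schatz \cite{S}.

\begin{lemma}\label{infsup}
There is $\vartheta\in(0,\pi/4)$ with the following property. Put $\omega=\alpha+\vartheta$, $h_0=\vartheta$, and let $\Sigma$ be the closed sector $|\arg(z+\omega)|\le\pi/2+\vartheta$. If $\mu>0$, $\dist(\mu,J)\le\vartheta$ and $z\in\Sigma$, then
\begin{gather}
|p|+\mu\lambda^2\le C,\quad\lambda^2\le C(1+|z|),\quad\ep|p|\le\frac C{1+|z|},\quad\frac{|p|}{\lambda^{1/2}}\le\frac C{(1+|z|)^{1/4}},\label{symb}\\
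\tn u^2\le C\big|\zeta\norm u^2+\ip{Au}{\bar u}\big|+C\norm u^2\qquad(u\in H^1).\label{gard}
\end{gather}
Moreover, for $W=H^1$ and for $W=V_h$ with $h\le h_0$,
\begin{equation}\label{is}
\sup_{0\ne\chi\in W}|\cA_z(u,\chi)|/\tn\chi\ge\vartheta\tn u\qquad(u\in W).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{spec}, $\ep\alpha<1$ on $J$, so $1-\ep\omega\ge c$ for all small $\vartheta$. Since $1+\ep z=(1-\ep\omega)+\ep(z+\omega)$, we have $|p|\le C$. The identities $\ep\zeta=1-p$ and $|p|(1+|z|)=|p|+|\zeta|$ give the rest of \eqref{symb}. The number
\[
\zeta+\omega p=\big(\ep+(1-\ep\omega)/(z+\omega)\big)^{-1}
\]
lies in the sector $|\arg|\le3\pi/4$, and $\omega p$ is bounded. This proves \eqref{gard}.

Suppose that \eqref{is} fails for $\vartheta=1/n$ and all large $n$, with data $\mu_n,z_n,W_n$ and $\tn{u_n}=1$. By \eqref{gard} and Young's inequality, $\norm{u_n}\ge c$. Hence $\lambda_n$ is bounded. Along a subsequence, $\mu_n\to\mu\in J$, $p_n\to p$, $\zeta_n\to\zeta$, and $u_n\rightharpoonup u\ne0$ in $H^1$. Every $\chi\in H^1$ is a strong limit of elements of $W_n$. Therefore
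\[
\zeta u+Au+apu_x=0,\qquad p+\ep\zeta=1 .
\]
If $p=0$, then $\zeta>0$ and $u=0$. If $p\ne0$, then $z=\zeta/p=\lim z_n$ is an eigenvalue with $\re z\ge-\alpha$. Both cases are impossible.
\end{proof}

By \eqref{is} and the Fredholm alternative, $\cA_z(T\ell,\chi)=\ip\ell\chi$ defines an operator $T=T(z):(H^1)'\to H^1$. Let $T'$ be its transpose, so that $\cA_z(\chi,T'\ell)=\ip\ell\chi$. Let $T_h$ and $T_h'$ be the Galerkin versions. All four are holomorphic near $\Sigma\cup\{\infty\}$, and $T(\infty)\delta_i=Q_i$. Each of them maps $\ell$ to a function $u$ with
\begin{equation}\label{stab}
\tn u\le C\sup_\chi|\ip\ell\chi|/\tn\chi .
\end{equation}
We shall mostly use functionals $\ell=f+\sum_iq_i\delta_i$, for which we put $|q|=|q_0|+|q_1|$. Introduce the norms
\[
\norm f_{X^m}=\sum_{j=0}^m\norm{\rho^jf^{(j)}},\qquad\norm u_{Y^m}=\norm u+\norm{u_x}_{X^m}.
\]
Since $\rho$ and $\rho'$ are bounded, \eqref{agmon} gives $\norm{\rho^ju^{(j)}}_\infty\le C\norm u_{Y^j}$. Leibniz' rule then yields
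\begin{equation}\label{prod}
\norm{uf}_{X^m}\le C\norm u_{Y^m}\norm f_{X^m},\qquad
\norm{uu_x}_{X^m}\le C\norm u_{Y^{\max(m-1,0)}}\norm u_{Y^m}.
\end{equation}

\begin{lemma}\label{reg}
Let $0\le m\le r$, $z\in\Sigma\cup\{\infty\}$, and $u=T\ell$ or $u=T'\ell$. Then
\begin{equation}\label{wreg}
\lambda^2\norm u_{X^m}+\lambda\norm{u_x}_{X^m}+\norm{u_{xx}}_{X^m}\le C\big(\norm f_{X^m}+\lambda^{1/2}|q|\big).
\end{equation}
Moreover, $P=pT$ and $R_i=T\delta_i-Q_i$ satisfy
\begin{equation}\label{kern}
\norm P_{X^m\to Y^m}+\norm{R_i}_{Y^m}\le C(1+|z|)^{-1/4},\qquad\norm{Q_i}_{Y^m}\le C\mu^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
Denote the left side of \eqref{wreg} by $M_m$. In $(0,1)$ we have
\begin{equation}\label{ode}
\nu u_{xx}=\zeta u\pm apu_x-f .
\end{equation}
This and \eqref{stab} prove the case $m=0$. Let $m\ge1$, $d=x(1-x)$ and $v=d^mu^{(m)}\in H_0^1$. Then
\[
\zeta v-\nu v_{xx}=d^m\big(f^{(m)}\mp apu^{(m+1)}\big)-2\nu(d^m)'u^{(m+1)}-\nu(d^m)''u^{(m)} .
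\]
Both $v$ and the right side are bounded in $L^2$ by $C(\norm f_{X^m}+M_{m-1})$. Test with $\bar v$ and use \eqref{gard} to obtain the same bound for $\lambda\tn v$. Since $d^mu^{(m+1)}=v_x-(d^m)'u^{(m)}$, it follows that
\[
\lambda^2\norm{d^mu^{(m)}}+\lambda\norm{d^mu^{(m+1)}}\le C(\norm f_{X^m}+M_{m-1}).
\]
Also, $\sqrt\mu\le\rho$ and $\sqrt\mu\,\lambda\le C$ give
\[
\mu^{m/2}\big(\lambda^2\norm{u^{(m)}}+\lambda\norm{u^{(m+1)}}\big)\le\sqrt\mu\,\lambda M_{m-1}\le CM_{m-1}.
\]
As $\rho^m\le C(d^m+\mu^{m/2})$, these two bounds and \eqref{ode} prove \eqref{wreg} by induction.

Thus $\norm{Tf}_{Y^m}\le C\lambda^{-1}\norm f_{X^m}$ and $\norm{T\delta_i}_{Y^m}\le C\lambda^{-1/2}$. At $z=\infty$ we get $\norm{Q_i}_{Y^m}\le C\ep^{1/4}$ and $\ep^{-1}\norm{Q_i}_{X^m}\le C\ep^{-1/4}$. By \eqref{symb}, it remains to show $\norm{R_i}_{Y^m}\le C|p|\lambda^{-1/2}$. If $\ep|z|\le1$, then $|p|\ge1/2$ and the triangle inequality suffices. If $\ep|z|\ge1$, then $\lambda^2\ge1/(2\ep)$, and we use the identity $R_i=pT(\ep^{-1}Q_i-aQ_{ix})$.
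\end{proof}

To return to the time variable, let $\Phi$ be a vector or operator valued function, holomorphic near $\Sigma\cup\{\infty\}$. Write $\check\Phi$ for the inverse Laplace transform of $\Phi-\Phi(\infty)$, and $\Phi(\partial_t)g=\Phi(\infty)g+\check\Phi*g$. Set
\[
\Lambda(t)=1+(t+\mu)^{-1/2},\qquad
\cI\phi(t)=\int_0^t(t-\tau)^{-3/4}e^{-\omega(t-\tau)-\beta\tau}\phi(\tau)\,d\tau .
\]
Note that $\Lambda(\tau)\le(t/\tau)^{1/2}\Lambda(t)$ for $\tau\le t$. The next lemma adapts standard facts; compare \cite{L,H}.

\begin{lemma}\label{inv}
Let $0\le n\le1$.

{\rm(a)} If $\norm{\Phi(z)}\le D\lambda^n(1+|z|)^{-s}$ on $\Sigma$, with $s\ge0$, then $\norm{\check\Phi(t)}\le CD\Lambda(t)^nt^{s-1}e^{-\omega t}$.

{\rm(b)} If $\norm{\Phi(z)}\le D\lambda^n$ on $\Sigma$, then
\[
\norm{\Phi(\partial_t)g(t)}\le CD\Big(\Lambda(t)^n\norm{g(t)}+\int_0^t\Lambda(\tau)^ne^{-\omega\tau}\norm{g(t-\tau)-g(t)}\,\frac{d\tau}\tau\Big).
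\]

{\rm(c)} We have $\cI(\Lambda^ne^{-\alpha t})\le C\Lambda^{\max(n-1/2,0)}e^{-\alpha t}$. If $\phi\ge0$ is continuous and $\phi\le D\Lambda^ne^{-\alpha t}+C\cI\phi$, then $\phi\le CD\Lambda^ne^{-\alpha t}$.
\end{lemma}
\begin{proof}
(a) Integrate $e^{zt}\Phi(z)$ over the boundary of $\Sigma\cap\{|z+\omega|\ge1/t\}$. On this contour $(1+|z|)^{-s}\le Ct^s$, and $\lambda\le C\Lambda(t)|t(z+\omega)|^{1/2}$ by \eqref{symb}.

(b) The function $\Phi(\infty)+\int_0^t\check\Phi$ is the inverse transform of $\Phi/z$. The same contour, with vertex $0$, bounds it by $CD\Lambda(t)^n$. Write $g(t-\tau)=g(t)+(g(t-\tau)-g(t))$ in the convolution and apply (a).

(c) For $t\le1$ we have $\cI(\Lambda^ne^{-\alpha t})\le Ct^{1/4}\Lambda^n$ and $t^{1/4}\Lambda^{1/2}\le C$. For $t\ge1$ the first claim follows from $\omega>\alpha$. Consequently $\psi=\cI^2\phi$ satisfies $\psi\le CDe^{-\alpha t}+C\cI\psi$, and $\phi\le CD\Lambda^ne^{-\alpha t}+C\psi$. H\"older's inequality with exponents $5/4$ and $5$ shows that $y=(e^{\alpha t}\psi)^5$ obeys $y\le CD^5+C\int_0^te^{-5\beta\tau}y\,d\tau$. Gronwall's inequality finishes the proof.
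\end{proof}

\subsection{Decay and regularity}
Taking Laplace transforms in \eqref{weak} gives $w=\check S-P(\partial_t)(ww_x)-T(\partial_t)B(w)$, that is,
\begin{equation}\label{rep}
w+\sum_ib_iw(i)^3Q_i=\check S-\check P*(ww_x)-\sum_i\check R_i*\big(b_iw(i)^3\big),
\end{equation}
where
\[
S=P(w_0+\ep Aw_0)+\ep PB(w_0)=z^{-1}(w_0-PLw_0)+\ep PB(w_0).
\]
For $w_0\in H^2$, integration by parts shows that
\begin{equation}\label{Lw}
Lw_0=f_0+\sum_iq_i\delta_i,\qquad f_0=-\nu w_0''+aw_0',\quad q_i=k_iw_0(i)-(-1)^i\nu w_0'(i).
\end{equation}
Compatibility means that $Lw_0=f_0-B(w_0)$.

\begin{theorem}\label{decay}
Assume \eqref{alpha}, and let $\mu\in J$ and $w_0\in H^1$. Then $\norm{w(t)}_1\le C\norm{w_0}_1e^{-\alpha t}$. If $\mu>0$ and $w_0\in H^{m+1}$ with $m\le r$, then
\[
\norm{w(t)}_{Y^m}\le C\norm{w_0}_{m+1}e^{-\alpha t}.
\]
\end{theorem}
\begin{proof}
We have $\norm{TLw_0}_{Y^m}\le C\norm{w_0}_{m+1}$. For $m=0$ this is \eqref{stab}. For $m\ge1$, use \eqref{Lw} and apply \eqref{wreg} to $Tf_0$ with index $m-1$ and to $T\delta_i$ with index $m$. Hence $\norm S_{Y^m}\le C\norm{w_0}_{m+1}/(1+|z|)$, where near $z=0$ we use the maximum principle.

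We argue by induction on $m$. By \eqref{prod}, together with \eqref{en} or the induction hypothesis, $\norm{ww_x}_{X^m}\le Ce^{-\beta t}\norm w_{Y^m}$. Apply \eqref{mono} with $\Gamma_i=b_iw(i)^2$, then \eqref{kern} and Lemma \ref{inv}(a), to \eqref{rep}. As long as the solution exists in $H^{m+1}$, we obtain
\[
\norm{w}_{Y^m}\le C\norm{w_0}_{m+1}e^{-\alpha t}+C\,\cI\norm w_{Y^m}.
\]
Lemma \ref{inv}(c) gives the bound. For fixed $\mu>0$ the norms of $Y^m$ and $H^{m+1}$ are equivalent, so the solution stays in $H^{m+1}$ for all $t$.
\end{proof}

The following lemma is needed only for Theorem \ref{layer}.

\begin{lemma}\label{time}
Let $w_0\in H^1$. For $0\le s<t$,
\begin{align*}
\norm{(ww_x)(t)-(ww_x)(s)}&\le C\norm{w_0}_1e^{-\alpha s}(t-s)/t,\\
|w(i,t)^3-w(i,s)^3|&\le C\norm{w_0}_1e^{-\alpha s}\min(1,t)^{1/4}(t-s)/t .
\end{align*}
\end{lemma}
\begin{proof}
The operator $t\partial_t$ acts on Laplace transforms by $\hat g\mapsto-(z\hat g)'$. Hence \eqref{rep} shows that $v=tw_t$ satisfies
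\begin{align*}
v+3\sum_ib_iw(i)^2v(i)Q_i={}&-((zS)')^\vee+(zP')^\vee*(ww_x)+\sum_i(zR_i')^\vee*\big(b_iw(i)^3\big)\\
&-\check P*(wv)_x-3\sum_i\check R_i*\big(b_iw(i)^2v(i)\big),
\end{align*}
where primes now denote $d/dz$. Halve $\vartheta$. By Cauchy's estimate, $zP'$ and $zR_i'$ obey \eqref{kern} on the smaller sector. Further,
\[
zS-w_0-\sum_ib_iw_0(i)^3Q_i=-P\big(Lw_0+B(w_0)\big)+\sum_ib_iw_0(i)^3R_i .
\]
By \eqref{stab}, \eqref{symb} and \eqref{kern}, the right side is $O(\norm{w_0}_1)$ in $H^1$ and $O(\norm{w_0}_1(1+|z|)^{-1/4})$ in $L^\infty$. Differentiation in $z$ gains a factor $(1+|z|)^{-1}$. Now \eqref{mono} and Lemma \ref{inv}(a),(c) give $\norm{v(t)}_1\le C\norm{w_0}_1e^{-\alpha t}$. Every term on the right of the equation for $v$ is then $O(\norm{w_0}_1t^{1/4})$ in $L^\infty$, and by \eqref{mono} so is $v(i,t)$. Integration in time proves the lemma for $s\ge t/2$. For $s<t/2$, use \eqref{en} and Theorem \ref{decay}.
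\end{proof}

\section{Finite element approximation}
The semidiscrete solution $w_h(t)\in V_h$ is defined by testing \eqref{weak} with functions in $V_h$ only. Its initial value $w_{0h}$ is the $H^1$ projection of $w_0$, and the discrete controllers are $v_{ih}=K_i(w_h(i,\cdot))$. For $r=1$ this is the scheme of \cite{KP}. A subscript $h$ on $P$, $Q_i$ or $R_i$ means that $T$ is replaced by $T_h$.

\begin{lemma}\label{disc}
Lemma \ref{energy} holds for $w_h$. If $h\le h_0$, then so do \eqref{rep} and the case $m=0$ of \eqref{kern} and of Theorem \ref{decay}. In particular, $\norm{w_h(t)}_1\le C\norm{w_0}_1e^{-\alpha t}$.
\end{lemma}
\begin{proof}
Those proofs use only the test functions $w$ and $w_t$, the Gram property behind \eqref{mono}, the identity for $R_i$, and \eqref{stab}. All of these are available in $V_h$, and $\norm{w_{0h}}_1\le\norm{w_0}_1$.
\end{proof}

We record two consequences of \eqref{hh}. Since $\sqrt\mu+h_j/4\le\rho_j\le C$, every mesh satisfies
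\begin{equation}\label{hany}
h\le C\hh,\qquad\hh^{2r}\le Ch^{2r}(\sqrt\mu+h)^{1-2r}\le C .
\end{equation}
Next, for even $N$ and $\gamma\ge1$, consider the graded mesh
\begin{equation}\label{graded}
x_j=\tfrac12(2j/N)^\gamma,\qquad x_{N-j}=1-x_j,\qquad0\le j\le N/2 .
\end{equation}
Here $h_j\le\gamma x_j/j$ and $\rho_j\ge\sqrt\mu+x_j/2$ for $1\le j\le N/2$, so
\begin{equation}\label{hgr}
\hh^{2r}\le C\max_{1\le j\le N/2}(x_j/j)^{2r}(\sqrt\mu+x_j)^{1-2r}.
\end{equation}
For $\gamma=2r$ this gives $\hh\le C/N$, whatever the value of $\mu$.

\subsection{Error estimates}
Assume $h\le h_0$. Define $\pi_hu\in V_h$ by requiring that $\pi_hu(0)=u(0)$ and that $(\pi_hu)_x$ is the elementwise $L^2$ projection of $u_x$ onto polynomials of degree $r-1$. Then $\eta=u-\pi_hu$ vanishes at the knots, and $\ip{A\eta}\chi=0$ for $\chi\in V_h$. By scaling, $\pi_h$ is bounded in $L^\infty(I_j)$, and
\begin{equation}\label{loc}
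\norm\eta_{L^s(I_j)}+h_j\norm{\eta_x}_{L^s(I_j)}\le Ch_j^n\norm{u^{(n)}}_{L^s(I_j)},\qquad1\le n\le r+1,\quad s=2,\infty .
\end{equation}

\begin{lemma}\label{approx}
On every mesh,
\begin{align}
\norm{\eta^{(n)}}&\le C\hh^r\big(\norm{\rho^{r-1/2}u^{(r+n)}}+\norm{u^{(n)}}_\infty\big),&&n=0,1,\label{ap1}\\
\norm\eta_{L^s}&\le C\hh^{r+1}\big(\norm{\rho^ru^{(r+1)}}_{L^s}+\norm{u_x}_{L^s}\big),&&s=2,\infty.\label{ap2}
\end{align}
\end{lemma}
\begin{proof}
If $\rho_j\le2\min_{I_j}\rho$, then $h_j\le2\hh\rho^{1-1/(2r)}$ on $I_j$. Thus $h_j^r\le C\hh^r\rho^{r-1/2}$ and $h_j^{r+1}\le C\hh^{r+1}\rho^r$ there, and \eqref{loc} applies. On the remaining elements $h_j\ge\rho_j/2$, because $|\rho'|\le1$. This forces $\rho_j\le(2\hh)^{2r}$, so these elements have total length at most $C\hh^{2r}$. On them, use $\norm{\eta^{(n)}}_{L^\infty(I_j)}\le C\norm{u^{(n)}}_\infty$ for \eqref{ap1}, and \eqref{loc} with $n=1$ for \eqref{ap2}.
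\end{proof}

Besides the usual norms, we use
\[
\norm v_*=\sup\big\{|\ip\ell v|:\ \norm f_{X^r}+|q|\le1\big\},\qquad
\norm v_\circ=\norm v+\sum_i|v(i)|,
\]
where $\ell=f+\sum_iq_i\delta_i$. Note that $|v(i)|\le\norm v_*\le C\norm v_1$. Let $Z$ stand for one of four norms, with the following order $n_Z$:
\[
\begin{array}{c|cccc}
Z&H^1&L^2&L^\infty&*\\\hline
n_Z&r&r+1&r+1&2r
\end{array}
\]
Put $E=T-T_h$ and $[\ell]=\lambda^{-1/2}\norm f_{X^r}+|q|$.

\begin{lemma}\label{reserr}
For $z\in\Sigma$,
\begin{equation}\label{re}
\tn{E\ell}+\tn{(T'-T_h')\ell}\le C\hh^r[\ell],\qquad\norm{E\ell}_Z\le C\hh^{n_Z}[\ell].
\end{equation}
Except for $Z=L^\infty$, one may replace $[\ell]$ by $\norm f_{X^{r-1}}+|q|$. Moreover,
\begin{equation}\label{re1}
\norm{E\ell}+h\norm{E\ell}_1+\lambda^{-1/2}\norm{E\ell}_\circ\le Ch^2\big(\norm f+\lambda^{1/2}|q|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $u=T\ell$ or $T'\ell$, and $\eta=u-\pi_hu$. By \eqref{is}, the Galerkin error is bounded by $C\tn\eta$. From \eqref{wreg} and \eqref{agmon},
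\begin{equation}\label{ub}
\lambda^{3/2}\norm u_{X^r}+\lambda^{1/2}\norm{u_x}_{X^r}+\lambda^{-1/2}\norm{u_{xx}}_{X^r}+\lambda\norm u_\infty+\norm{u_x}_\infty\le C[\ell].
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\lambda\norm{\rho^{r-1/2}u^{(r)}}+\norm{\rho^{r-1/2}u^{(r+1)}}\le\lambda\norm u_{X^r}^{1/2}\norm{u_x}_{X^r}^{1/2}+\norm{u_x}_{X^r}^{1/2}\norm{u_{xx}}_{X^r}^{1/2}\le C[\ell].
\]
Hence $\tn\eta\le C\hh^r[\ell]$ by \eqref{ap1}. If $q=0$, we may instead use $\rho^{r-1/2}\le C\rho^{r-1}$ and \eqref{wreg} with $m=r-1$, which gives $\tn\eta\le C\hh^r\norm f_{X^{r-1}}$. Also, \eqref{loc} and \eqref{wreg} with $m=0$ give
\begin{equation}\label{crude}
\tn\eta\le Ch\big(\norm f+\lambda^{1/2}|q|\big).
\end{equation}
For any functional $\phi$, Galerkin orthogonality yields $\ip\phi{E\ell}=\cA_z(E\ell,\psi-\pi_h\psi)$ with $\psi=T'\phi$. Applying the preceding bounds to $\psi$ proves the claims for $Z=*$ and $Z=L^2$. Applying \eqref{crude} to both factors proves \eqref{re1}.

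For $Z=L^\infty$, let $\theta=T_h\ell-\pi_hT\ell$. Then $\cA_z(\theta,\chi)=\zeta(\eta,\chi)-ap(\eta,\chi_x)$ on $V_h$, so $\tn\theta\le C\lambda\norm\eta$ and
\begin{equation}\label{maxn}
\norm{E\ell}_\infty\le\norm\eta_\infty+C\lambda^{1/2}\norm\eta .
\end{equation}
By \eqref{ub}, $\tn{\rho^ru^{(r+1)}}\le C\lambda^{1/2}[\ell]$. Now use \eqref{agmon} and \eqref{ap2}.
\end{proof}

In what follows, $e=w-w_h$, $e_0=w_0-w_{0h}$ and $\sigma=\norm{w_0}_{r+1}$.

\begin{lemma}\label{negstab}
For $v\in H^1$ and $z\in\Sigma$,
\begin{align}
\tn{T_hv}+\tn{T_hv_x}&\le C\norm v_\circ,\label{ns1}\\
\norm{T_hv}_*+\norm{T_hv_x}_*&\le C\lambda^{-1/2}\big(\norm v_*+\hh^r\norm v_1\big).\label{ns2}
\end{align}
If $w_0\in H^{r+1}$, then
\begin{equation}\label{init}
\norm{e_0}_\circ+h\norm{e_0}_1+\norm{T_hLe_0}_1\le C\sigma h^{r+1},\qquad
\norm{e_0}_*+\norm{T_hLe_0}_*\le C\sigma\hh^{2r},
\end{equation}
and $\norm{e_0}_\infty\le Ch^{r+1}\norm{w_0^{(r+1)}}_\infty$.
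\end{lemma}
\begin{proof}
Integration by parts and \eqref{stab} give \eqref{ns1}. Let $\phi$ be a functional as in the definition of $\norm\cdot_*$, and put $\psi=T'\phi$ and $\psi_h=T_h'\phi$. Then
\[
\ip\phi{T_hv_x}=(v_x,\psi_h-\psi)+v(1)\psi(1)-v(0)\psi(0)-(v,\psi_x).
\]
Here $\norm{\psi_h-\psi}\le C\lambda^{-1}\hh^r$ by \eqref{re}, and $\norm{\psi_x}_{X^r}+\norm\psi_\infty\le C\lambda^{-1/2}$ by \eqref{ub}. The term $\ip\phi{T_hv}=(v,\psi_h-\psi)+(v,\psi)$ is treated in the same way. This proves \eqref{ns2}.

The definition of $w_{0h}$ gives $\norm{w_{0h}-\pi_hw_0}_1\le\norm{w_0-\pi_hw_0}$. With \eqref{loc}, this proves all the bounds for $e_0$ except the one in $\norm\cdot_*$. For that one, let $\psi$ solve $(\chi_x,\psi_x)+(\chi,\psi)=\ip\phi\chi$ on $H^1$. Then $\norm\psi_1\le C$ and $\psi_{xx}=\psi-f$, so $\norm{\psi_{xx}}_{X^{r-1}}\le C$ by induction on the index. By \eqref{ap1},
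\[
|\ip\phi{e_0}|\le\norm{e_0}_1\norm{\psi-\pi_h\psi}_1\le C\sigma\hh^{2r}.
\]
Finally, $Le_0=-\nu e_0+ae_{0x}+\sum_ik_ie_0(i)\delta_i$ as a functional on $V_h$. Apply \eqref{ns1} and \eqref{ns2}.
\end{proof}

Put $\bar w=(w+w_h)/2$ and $\Gamma_i=b_i(w^2+ww_h+w_h^2)(i)$. Then $0\le\Gamma_i\le C\sigma^2e^{-2\alpha t}$. Subtracting the two versions of \eqref{rep}, we find
\begin{equation}\label{err}
e+\sum_i\Gamma_ie(i)Q_{ih}=\check\Phi+F-G,
\end{equation}
where
\begin{align*}
\Phi&=z^{-1}\big(e_0-pELw_0-P_hLe_0\big),\\
F&=\big(\ep pEB(w_0)+\ep P_h(B(w_0)-B(w_{0h}))\big)^\vee-(pE)(\partial_t)(ww_x)-E(\partial_t)B(w),\\
G&=\check P_h*(\bar we)_x+\sum_i\check R_{ih}*\big(\Gamma_ie(i)\big).
\end{align*}
The function $\check\Phi$ is the error for the linearized equation. In particular, $\Phi$ is holomorphic at $z=0$.

\begin{lemma}\label{force}
Let $w_0\in H^{r+1}$. Then
\[
\norm{\check\Phi(t)}_Z\le C\sigma\hh^{n_Z}e^{-\alpha t},\qquad\norm{F(t)}_Z\le C\sigma^2\hh^{n_Z}e^{-\alpha t},
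\]
except that for $Z=L^\infty$ the first bound requires $w_0\in H^{r+2}$, with $\norm{w_0}_{r+2}$ in place of $\sigma$.
\end{lemma}
\begin{proof}
In \eqref{Lw} we have $\norm{f_0}_{X^{r-1}}+|q|\le C\sigma$ and $\norm{f_0}_{X^r}\le C\norm{w_0}_{r+2}$. Lemmas \ref{reserr} and \ref{negstab} therefore bound $\norm{z\Phi}_Z$ by $C\sigma\hh^{n_Z}$, with the stated change for $L^\infty$. The maximum principle near $z=0$ and Lemma \ref{inv}(a) with $s=1$ give the first claim. The first term of $F$ is handled in the same way, since $\ep|p|\le C/(1+|z|)$.

By \eqref{re} and \eqref{symb}, $\norm{pEf}_Z\le C\hh^{n_Z}(1+|z|)^{-1/4}\norm f_{X^r}$. By \eqref{prod} and Theorem \ref{decay}, $\norm{ww_x}_{X^r}\le C\sigma^2e^{-\alpha t}$. Thus Lemma \ref{inv}(a) bounds the second term. For the last term, $\norm{E\delta_i}_Z\le C\hh^{n_Z}$, while \eqref{en} and Theorem \ref{decay} give
\[
|w(i,t-\tau)^3-w(i,t)^3|\le C\sigma^3e^{-\alpha(t-\tau)}\tau^{1/4}.
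\]
Apply Lemma \ref{inv}(b) with $n=0$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{alpha}. Let $\mu\in J$, $h\le h_0$ and $w_0\in H^{r+1}$. Then, for all $t\ge0$ and $i=0,1$,
\begin{align}
\norm{(w-w_h)(t)}+\hh\norm{(w-w_h)(t)}_1&\le C\norm{w_0}_{r+1}\,\hh^{r+1}e^{-\alpha t},\label{m1}\\
|v_i(t)-v_{ih}(t)|&\le C\norm{w_0}_{r+1}\,\hh^{2r}e^{-\alpha t}.\label{m2}
\end{align}
If $w_0\in H^{r+2}$, then also $\norm{(w-w_h)(t)}_\infty\le C\norm{w_0}_{r+2}\,\hh^{r+1}e^{-\alpha t}$. On the mesh \eqref{graded} with $\gamma=2r$, these estimates hold with $1/N$ in place of $\hh$.
\end{theorem}
\begin{proof}
By \eqref{mono} and \eqref{err},
\begin{equation}\label{eZ}
\norm e_Z\le C\norm{\check\Phi+F-G}_Z\qquad\text{for }Z=H^1,\ *,\ \circ,
\end{equation}
because these norms dominate the boundary values. We estimate $e$ in them in turn.

First, $\norm{(\bar we)_x}\le C\sigma e^{-\alpha t}\norm e_1$. Hence the discrete form of \eqref{kern} gives
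\begin{equation}\label{G1}
\norm G_1\le C\sigma\,\cI\norm e_1 .
\end{equation}
Lemmas \ref{force} and \ref{inv}(c) show that $\norm e_1\le C\sigma\hh^re^{-\alpha t}$.

Second, write $\bar we=we-e^2/2$. By \eqref{prod} and Theorem \ref{decay},
\[
\norm{we}_*\le C\norm w_{Y^r}\norm e_*\le C\sigma e^{-\alpha t}\norm e_*,
\]
and by the first step $\norm{e^2}_*\le C\norm e_1^2\le C\sigma e^{-\alpha t}\hh^r\norm e_1$. Thus \eqref{ns2}, \eqref{symb} and Lemma \ref{inv}(a) give
\begin{equation}\label{G2}
\norm G_*\le C\sigma\,\cI\big(\norm e_*+\hh^r\norm e_1\big).
\end{equation}
Lemmas \ref{force} and \ref{inv}(c) now show that $\norm e_*\le C\sigma\hh^{2r}e^{-\alpha t}$. This implies \eqref{m2}, since $K_i$ is Lipschitz on bounded sets.

Third, \eqref{ns1} gives $\norm{P_hv_x}_\infty\le C|p|\lambda^{-1/2}\norm v_\circ$, and so
\begin{equation}\label{G3}
\norm G_\infty\le C\sigma\,\cI\norm e_\circ .
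\end{equation}
By Lemma \ref{force}, $\norm{\check\Phi+F}_\circ\le C\sigma\hh^{r+1}e^{-\alpha t}$. Hence $\norm e_\circ$ has the same bound, which completes \eqref{m1}. Inserting this in \eqref{err} and \eqref{G3}, we obtain
\begin{equation}\label{einf}
\norm{e-\check\Phi}_\infty\le C\sigma\hh^{r+1}e^{-\alpha t},
\end{equation}
and the maximum norm estimate follows from Lemma \ref{force}. The last assertion follows from \eqref{hgr}.
\end{proof}

For linear elements we can say more without grading the mesh.

\begin{theorem}\label{layer}
Assume \eqref{alpha}. Let $r=1$, $\mu\in J$, $h\le h_0$ and $w_0\in H^2$. Put $\kappa=0$ if $w_0$ is compatible, and $\kappa=1/2$ otherwise. With $\Lambda(t)=1+(t+\mu)^{-1/2}$, there holds for $t>0$
\begin{align}
\norm{(w-w_h)(t)}+h\norm{(w-w_h)(t)}_1&\le C\norm{w_0}_2\,h^2\Lambda(t)^\kappa e^{-\alpha t},\label{l1}\\
|v_i(t)-v_{ih}(t)|&\le C\norm{w_0}_2\,h^2\Lambda(t)^{\kappa+1/2}e^{-\alpha t}.\label{l2}
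\end{align}
If $w_0\in W^{2,\infty}$, then $\norm{(w-w_h)(t)}_\infty\le C\norm{w_0}_{2,\infty}\big(\hh^2+h^2\Lambda(t)^{1/2}\big)e^{-\alpha t}$.
\end{theorem}
\begin{proof}
Put $U=\check\Phi+F$. We first show that
\begin{equation}\label{U}
\norm U+h\norm U_1+\Lambda^{-1/2}\norm U_\circ\le C\sigma h^2\Lambda^\kappa e^{-\alpha t}.
\end{equation}
Let $\kappa=1/2$. By \eqref{re1}, \eqref{init} and Lemma \ref{inv}(a) with $s=1$, the bound holds for $\check\Phi$ and the first term of $F$. For the other two terms, combine \eqref{re1} with Lemma \ref{inv}(b), Lemma \ref{time} and the inequality $t^{-1}\int_0^t\Lambda(\tau)^nd\tau\le C\Lambda(t)^n$.

Let $w_0$ be compatible. For $t\ge1$ the previous case suffices, as $\Lambda\le2$. For $t\le1$, use $Lw_0=f_0-B(w_0)$ and $p/z+\ep p=1/z$ to write
\begin{align*}
U={}&e_0-P_h(\partial_t)Le_0+\big(\ep P_h(B(w_0)-B(w_{0h}))\big)^\vee\\
&-(pE)(\partial_t)(f_0+ww_x)-E(\partial_t)\big(B(w)-B(w_0)\big).
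\end{align*}
The first line is controlled by \eqref{init} and Lemma \ref{inv}. In the next term $E$ acts on $L^2$ functions only, so \eqref{re1} saves a factor $\lambda^{1/2}$, and hence $\Lambda^{1/2}$. In the last term, Lemma \ref{time} supplies an extra factor $t^{1/4}\le C\Lambda^{-1/2}$. This proves \eqref{U}.

From \eqref{eZ}, \eqref{G1}, \eqref{G3} and Lemma \ref{inv}(c) we obtain the $H^1$ estimate, together with $\norm e_\circ\le C\sigma h^2\Lambda^{\kappa+1/2}e^{-\alpha t}$. The latter gives \eqref{l2}. Returning to \eqref{err},
\[
\norm e\le\norm U+C\mu^{1/4}\norm e_\circ+C\,\cI\norm e_\circ\le C\sigma h^2\Lambda^\kappa e^{-\alpha t},
\]
by Lemma \ref{inv}(c) and $\mu^{1/4}\Lambda^{1/2}\le C$. This completes \eqref{l1}.

Finally, let $w_0\in W^{2,\infty}$ and $u=Tf_0$. By \eqref{ode}, \eqref{wreg} and \eqref{agmon}, $\norm{u_{xx}}_\infty+\lambda^{1/2}\norm{u_{xx}}\le C\lambda^{1/2}\norm{f_0}_\infty$. Then \eqref{maxn} and \eqref{loc} give $\norm{Ef_0}_\infty\le Ch^2\lambda^{1/2}\norm{f_0}_\infty$. The remaining terms of $z\Phi$ are $O(\norm{w_0}_{2,\infty}\hh^2)$ in $L^\infty$, as in Lemma \ref{force}. Apply Lemma \ref{inv}(a) and \eqref{einf}.
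\end{proof}

\section{Examples showing sharpness}
Our first example is a small constant initial state. It is smooth but not compatible.

\begin{theorem}\label{lower}
Let $1\le\gamma\le2r$. There are positive numbers $\sigma,\mu_0,N_0,c$ such that, for $w_0\equiv\sigma$, $0\le\mu\le\mu_0$ and the mesh \eqref{graded} with $N\ge N_0$,
\[
\sup_{t\ge0}\sum_i|v_i(t)-v_{ih}(t)|\ge c\,\hh^{2r}.
\]
\end{theorem}
\begin{proof}
Take $J=[0,1]$, any admissible $\alpha$, and $\sigma\le1$. For a fixed mesh, Lemmas \ref{energy} and \ref{disc} show that the left side is continuous at $\mu=0$. So let $\mu>0$. Put $\ell=\sum_ik_i\delta_i$. Then $e_0=0$, $Lw_0=\sigma\ell$ and $\Phi=-\sigma z^{-1}pE\ell$. By \eqref{err}, \eqref{G2} and Lemma \ref{force},
\begin{equation}\label{lin}
\norm{e-\check\Phi}_*\le C\sigma^2\hh^{2r}.
\end{equation}

Let $n$ be the first index with $x_n\ge\sqrt\mu$. Since $x_n\le\max(x_1,2^\gamma\sqrt\mu)$, we can make $x_n$ as small as we wish by the choice of $\mu_0$ and $N_0$. The sequence $x_j/j$ is nondecreasing and $x_jj^{-2r}$ is nonincreasing for $j\le N/2$. Also $\sqrt\mu\ge2^{-\gamma}x_n$ if $n\ge2$. Hence \eqref{hgr} gives
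\begin{equation}\label{hn}
\hh^{2r}\le Cx_nn^{-2r}.
\end{equation}
Choose $z=x_n^{-2}$. Then $\nu/(1+\nu)\le p\le1$, and $\lambda$ is comparable to $1/x_n$. Let $u=T\ell$, $\psi=T'\ell$ and $y=E\ell$. Integration by parts gives
\[
\psi-u=T\ell',\qquad\ell'=ap\big(2\psi_x+\psi(0)\delta_0-\psi(1)\delta_1\big),
\]
and $[\ell']\le C/\lambda$ by \eqref{ub}. By Galerkin orthogonality and \eqref{re},
\begin{equation}\label{pos}
\ip\ell y=\cA_z(y,\psi)=\cA_z(y,y)+\cA_z(y,E\ell')\ge\nu\norm{y_x}^2-Cx_n\hh^{2r}.
\end{equation}

To bound $y_x$ from below, solve \eqref{ode} with the boundary conditions $k_iu(i)-(-1)^i\nu u_x(i)=k_i$. As $x_n\to0$, we find
\[
u=C_0e^{-m_0x}+C_1e^{-m_1(1-x)},\qquad m_i=\sqrt{\zeta/\nu}+O(1),\quad C_i=\frac{k_i(1+o(1))}{\nu m_i+k_i}.
\]
Thus, on $[0,x_n]$, the derivative $u^{(r+1)}$ has constant sign and modulus at least $cx_n^{-r}$. For $j\le n$, let $\varphi=(x-x_{j-1})^r(x_j-x)^r$ on $I_j$. Its $r$th derivative is orthogonal to polynomials of degree $r-1$, and has norm $Ch_j^{r+1/2}$. Hence
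\[
Ch_j^{r+1/2}\norm{y_x}_{L^2(I_j)}\ge\Big|\int_{I_j}y_x\varphi^{(r)}dx\Big|=\Big|\int_{I_j}u^{(r+1)}\varphi\,dx\Big|\ge cx_n^{-r}h_j^{2r+1}.
\]
By convexity and \eqref{hn},
\[
\norm{y_x}^2\ge cx_n^{-2r}\sum_{j\le n}h_j^{2r+1}\ge cx_nn^{-2r}\ge c\,\hh^{2r}.
\]
For small $x_n$, \eqref{pos} now gives
\[
\sup_t|\ip\ell{\check\Phi(t)}|\ge z|\ip\ell{\Phi(z)}|=\sigma p\ip\ell y\ge c\sigma\hh^{2r}.
\]
Fix $\sigma$ small and use \eqref{lin}. The proof is completed by noting that $\nu|v_i-v_{ih}|\ge k_i|e(i)|$.
\end{proof}

\begin{remark}
On a uniform mesh, $\hh^{2r}$ is comparable to $h^{2r}(\sqrt\mu+h)^{1-2r}$. Thus, for $r=1$ and $h^2\le\mu\le\mu_0$, the factor $\mu^{-1/2}$ in the controller estimate \eqref{old} cannot be improved uniformly in time for general $H^2$ data. For $\mu\le h^2$, the controllers in this example converge only with order one uniformly in time, whatever the degree. The same example shows that no exponent $\gamma<2r$ gives order $2r$ uniformly in $\mu$ and $t$.
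\end{remark}

The second example is built from eigenfunctions.

\begin{theorem}\label{rate}
Fix $\mu\ge0$, a mesh, and $\alpha'>\alpha_*(\mu)$. There is no constant $C$ such that
\[
\dist_{L^2}(w(t),V_h)\le C\norm{w_0}_{r+1}e^{-\alpha't}
\]
for all $t\ge0$ and all smooth $w_0$ that are small in $H^{r+1}$. In particular, neither Theorem \ref{decay} nor \eqref{m1} holds with the rate $\alpha'$.
\end{theorem}
\begin{proof}
Choose an eigenvalue $z$ with $\re z>-\alpha'$, and an eigenfunction $u$. Then $z\ne0$ and $zu-\nu(1+\ep z)u''+au'=0$. So $u$ is analytic and is not a polynomial, whence $u\notin V_h$. Take $w_0=s\re u$ and let $s\to0$. By \eqref{en} and the compactness argument in Lemma \ref{energy}, $w(t)/s$ converges to the unique solution $\re(e^{zt}u)$ of the linearized equation. The same holds for the imaginary part. The assumed bound would give $e^{t\re z}\dist_{L^2}(u,V_h)\le Ce^{-\alpha't}$ for all $t$, which is impossible.
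\end{proof}

\section{Conclusion}
For $H^{r+1}$ data and sufficiently fine meshes, the error in the feedback controllers is $O(\hh^{2r}e^{-\alpha t})$ for every $\alpha$ below the decay rate of the linearized closed loop. A single graded mesh gives order $2r$ uniformly as $\mu\to0$. For linear elements on any sufficiently fine mesh, the negative powers of $\mu$ in the $L^2$ and controller estimates are confined to an initial layer. The following questions are not settled here.
\begin{itemize}
\item Time is kept continuous. A fully discrete scheme with the same uniformity would also have to resolve the initial layer in time.
\item Theorem \ref{lower} uses incompatible data. We have not proved lower bounds for compatible data, and we do not treat the endpoint $\alpha=\alpha_*(\mu)$.
\item The constants depend on $\nu$ and on the size of the data. The case $\nu=0$ requires a different feedback law.
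\end{itemize}

\end{document}
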